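\documentclass[12pt]{article}

\usepackage{mathtools}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bQ}{\mathbf{Q}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SE}{SE}

\begin{document}
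\title{Integrator chains on linear Lie groups have smooth observers with
linear velocity error dynamics exactly when the group is solvable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies systems on a connected linear Lie group whose body
velocity is generated by a chain of $d-1$ integrators. The input and
the group element are measured. We ask when some smooth,
finite-dimensional observer makes the velocity estimation error itself
satisfy a stable linear differential equation with constant
coefficients, for an open set of initial conditions. We show that this
is possible if and only if the group is solvable, and that it is
possible for all initial conditions if and only if the group is also
simply connected. For a group of derived length $r$ we give an explicit
observer whose error equation has order $r(d-1)+1$ and arbitrary stable
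poles. For $d=2$ and every $r$, there are groups on which no strictly
proper observer achieves a lower order. A strictly proper observer can
make the logarithm of the group error satisfy such an equation if and
only if the group is nilpotent. We illustrate the results on rigid
bodies, where linear velocity errors are attainable in the plane and
unattainable in space.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear estimation error dynamics are a long-standing goal of nonlinear
observer design. When the error obeys a linear time-invariant equation,
its transient is fixed by pole placement and does not change shape with
the size of the initial error.

For systems on linear Lie groups, Koldychev and Nielsen~\cite{KN}
reached this goal when the whole state is measured, using an innovation
built from the matrix logarithm. They also treated systems whose
velocity is unmeasured and is produced by a chain of integrators. For
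these, their direct partial state observer is locally exponentially
stable, but its error equation retains a nonlinear term made of Lie
brackets.

For group-affine systems, Barrau and Bonnabel~\cite{BB} showed that the
logarithm of the invariant error propagates linearly between
corrections. The paper~\cite{LS} relates this property to curvature.
For second order kinematics on matrix groups, equivariant and globally
convergent observers are given in~\cite{Ng} and~\cite{SC}. For the
related problem of input bias, the paper~\cite{Kho} shows that
observers of the same dimension as the plant have autonomous
right-invariant error dynamics only on abelian groups. Filters based on
the tangent group linearize the navigation error but leave a second
order term in the bias error, see~\cite{Lun}. Each of these results
concerns a specified observer structure or error function.

For systems on vector spaces, the classical route to linear error
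dynamics is linearization by output injection~\cite{KI}. It has been
extended using immersions~\cite{Jou} and auxiliary
dynamics~\cite{BYS},~\cite{CM}. The linear error obtained in this way
is an error in transformed coordinates. The error in the original
variables is in general still nonlinear.

In this paper we ask whether the nonlinear term in~\cite{KN} is due to
the observer or to the group. We allow every smooth observer of finite
dimension, and we require linearity of the untransformed errors. To our
knowledge this question has not been studied. The answer is summarized
below. Here ``linear'' means that, on an open set of initial
conditions, the signal solves a stable constant-coefficient equation of
some order. In the last two rows the estimates may not depend directly
on the measurement.
\begin{center}
\begin{tabular}{ll}
\hline
Requirement & Attainable exactly when the group is\\
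\hline
velocity error linear & solvable\\
velocity error linear, globally & solvable and simply connected\\
logarithm of the group error linear & nilpotent\\
full error vector solves $\dot e=Ae$ & abelian\\
\hline
\end{tabular}
\end{center}

The main contribution is Theorem~\ref{thm:main}, which gives the first
row. Its positive half is the observer of Section~\ref{sec:proposed},
whose error equation has an order linear in the derived length of the
group. Its negative half rests on the results of Section~\ref{sec:ODE}
and applies, for instance, to $\SO(3)$ and $\SE(3)$.
Theorems~\ref{thm:global} and~\ref{thm:nilpotent} give the other rows.
Theorem~\ref{thm:order} shows that for second order systems our order
is optimal, among strictly proper observers, in the worst case over
groups of each derived length. Theorem~\ref{thm:form} shows that
solvability also decides whether these systems can be put in observer
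form by an immersion and an arbitrary smooth filter.

Our construction borrows two classical tools. These are the filtered
transformations of adaptive observer theory~\cite{Kre},~\cite{MT}, and
product-of-exponentials coordinates on solvable groups~\cite{WN}.

\section{Motivation}
\label{sec:motivation}

Consider a rigid body with measured pose $X$, unknown body velocity
$x_2$ and known $u=\dot x_2$,
\begin{equation}
\dot X=Xx_2,\qquad \dot x_2=u,\qquad Y=X.
\label{eq:body}
\end{equation}
The same model describes a velocity sensor with a constant bias, since
in both cases $x_2$ is a known signal plus an unknown constant. Let
$e_1=\log(X^{-1}\hat X)$ and $e_2=\hat x_2-x_2$. The direct observer
of~\cite{KN} gives
\[
\dot e_1=e_2-a_1e_1-\tfrac12[e_1,e_2]+\cdots,\qquad \dot e_2=-a_0e_1 .
\]
The bracket cannot be subtracted, because it contains the unknown
$e_2$.

The following calculation suggests what extra states can do. In
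coordinates $y$, motion with an unknown constant velocity $v$ reads
$\dot y=(I-\Gamma(y))v$, and $\Gamma(y)v$ is the unwanted term. Let
$W_0=I$ and $\dot W_{k+1}=W_k\Gamma(y)$. Then
\[
\frac{d}{dt}(W_{k+1}v)=W_kv-W_k\dot y .
\]
Hence $v,W_1v,W_2v,\ldots$ form a chain of integrators, forced by terms
that become known after an integration by parts. If $\Gamma$ is
strictly triangular we can arrange that $W_r=0$ for some $r$. The chain
then ends in a known signal and a linear observer applies. Solvable
groups have coordinates of this kind. Below we turn this idea into an
internally stable observer for chains of any length, and we show that
on the remaining groups no smooth finite-dimensional design succeeds.

\section{Notation and Preliminaries}
\label{sec:notation}

Throughout, $G$ is a connected closed subgroup of $\GL(n,\Real)$ of
positive dimension and $\g$ is its Lie algebra. Smooth means
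$C^\infty$, and $\partial\coloneqq d/dt$. We write $\log$ for the
inverse of $\exp:\g\to G$ on a fixed small neighbourhood of the
identity. For $\beta\in\g$, $\tilde\beta$ is the left-invariant vector
field $X\mapsto X\beta$. It acts on functions by differentiation, with
any variables other than $X$ held fixed. The map
$\beta\mapsto\tilde\beta$ preserves brackets. If $L$ is a polynomial in
an indeterminate $s$, then $L_{[j]}$ is its coefficient of $s^j$.

\subsection{Solvable and nilpotent Lie algebras}

Our reference for Lie theory is~\cite{Var}. The derived series is
$\g^{(0)}=\g$, $\g^{(j+1)}=[\g^{(j)},\g^{(j)}]$. It stabilizes at an
ideal $\g^{(\infty)}$ which is perfect, i.e., equal to its own derived
algebra. The algebra $\g$, and the group $G$, are solvable if
$\g^{(\infty)}=0$. The least $r$ with $\g^{(r)}=0$ is then the derived
length.

\begin{definition}
For a Lie algebra $\h$ and $k\geq1$, let $\cE_k(\h)$ be the ideal of
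$\h$ generated by the elements $\ad_\beta^k\gamma$ with
$\beta,\gamma\in\h$. Let $\cE_k^0(\h)=\h$ and
$\cE_k^{m+1}(\h)=\cE_k(\cE_k^m(\h))$.
\end{definition}

Note that $\cE_k(\h)\subseteq\cE_1(\h)=[\h,\h]$.

\begin{lemma}
\label{lem:engel}
Let $\h$ be finite-dimensional. Then $\h/\cE_k(\h)$ is nilpotent, and
every perfect subalgebra of $\h$ lies in $\cE_k^m(\h)$ for all $m$.
\end{lemma}
\begin{proof}
Every $\ad_\beta$ is nilpotent on the quotient, so the quotient is
nilpotent by Engel's theorem. The image of a perfect subalgebra in it
is both perfect and nilpotent, hence zero. This proves the case $m=1$,
and the general case follows by induction.
\end{proof}

\subsection{Triangular coordinates}
\label{sec:chart}

Let $\chi:\g\to G$ be smooth, with $\chi(0)=I_n$ and differential at
$0$ equal to the identity. Define $M(y),\Gamma(y)\in\End(\g)$, for $y$
near $0$, by
\begin{equation}
M(y)v\coloneqq\big(d\chi(y)v\big)\chi(y)^{-1},\qquad
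\Gamma(y)\coloneqq I-M(y)^{-1}.
\label{eq:M}
\end{equation}
Then $\Gamma(0)=0$.

Suppose that $\g$ is solvable of derived length $r$. Choose subspaces
$V_j$ with $\g^{(j-1)}=V_j\oplus\g^{(j)}$, and write $y_j$ for the
component of $y\in\g$ in $V_j$. Define
\begin{equation}
\begin{aligned}
\chi(y)&\coloneqq\exp(y_r)\cdots\exp(y_1),\\
\cN_k&\coloneqq\{T\in\End(\g): T\g^{(j)}\subseteq\g^{(j+k)}
\text{ for all } j\geq0\}.
\end{aligned}
\label{eq:chart}
\end{equation}
Clearly $\cN_k\cN_1\subseteq\cN_{k+1}\subseteq\cN_k$ and $\cN_r=0$.

\begin{lemma}
\label{lem:chart}
The map $\chi$ in~\eqref{eq:chart} has the following properties.
\begin{itemize}
\item[(a)] For all $y\in\g$, $M(y)$ is invertible and
$\Gamma(y)\in\cN_1$.
\item[(b)] For fixed $v$, the component $(M(y)^{-1}v)_k$ depends only
on $y_1,\ldots,y_k$ and is affine in $y_k$.
\item[(c)] If $G$ is simply connected, then $\chi$ is a diffeomorphism
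onto $G$.
\end{itemize}
\end{lemma}
\begin{proof}
For $v\in V_j$, the formula for the differential of $\exp$ gives
\[
M(y)v=\Ad_{\exp y_r}\cdots\Ad_{\exp y_{j+1}}
\sum_{i\geq0}\frac{\ad_{y_j}^i v}{(i+1)!}.
\]
Modulo the ideal $\g^{(k)}$ we have $\Ad_{\exp y_l}\equiv I$ for $l>k$.
Also $\Ad_{\exp y_k}\equiv I+\ad_{y_k}$, because
$\ad_{y_k}^2\g\subseteq[\g^{(k-1)},\g^{(k-1)}]$. Taking $k=j$ and using
$[y_j,v]\in\g^{(j)}$, we get $M(y)v-v\in\g^{(j)}$. Thus
$M(y)-I\in\cN_1$, and a finite Neumann series proves (a).

Taking $k>j$ shows that the block $M_{kj}:V_j\to V_k$ depends only on
$y_1,\ldots,y_k$ and is affine in $y_k$. The vector $v'=M^{-1}v$
satisfies $v'_k=v_k-\sum_{j<k}M_{kj}v'_j$, so (b) follows by induction
on $k$.

For (c), let $G'$ be the connected subgroup with Lie algebra
$\g^{(1)}$. It is closed, and both $G'$ and $G/G'$ are simply
connected~\cite[Section 3.18]{Var}. Since $G/G'$ is abelian, $\exp$
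induces a diffeomorphism $V_1\to G/G'$. Hence
$(X,y_1)\mapsto X\exp(y_1)$ is a diffeomorphism $G'\times V_1\to G$,
and (c) follows by induction on $r$.
\end{proof}

\section{Problem Statements}
\label{sec:problems}

Fix $d\geq2$ and consider the partial state system of~\cite{KN},
\begin{equation}
\dot X=Xx_2,\quad \dot x_2=x_3,\quad\ldots,\quad\dot x_d=u,\qquad Y=X,
\label{eq:plant}
\end{equation}
where $X\in G$, $x_i\in\g$, and the input $u:\Real\to\g$ is smooth. We
make no boundedness assumptions. An \emph{observer} is any system
\begin{equation}
\dot\xi=F(t,\xi,Y,u),\qquad \hat X=h_1(t,\xi,Y,u),\qquad
\hat x_i=h_i(t,\xi,Y,u),
\label{eq:general}
\end{equation}
with $\hat X\in G$ and $\hat x_2,\ldots,\hat x_d\in\g$. Here $\xi$
evolves on a finite-dimensional manifold $\Xi$, and the maps are smooth
on an open subset of $\Real\times\Xi\times G\times\g$. The observer is
\emph{strictly proper} if $h_1,\ldots,h_d$ do not depend on $Y$. The
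estimation errors are
\[
E\coloneqq X^{-1}\hat X,\qquad e_1\coloneqq\log(E),\qquad
e_i\coloneqq\hat x_i-x_i\quad(2\leq i\leq d).
\]

\begin{definition}
\label{def:linear}
Let $p$ be a monic real Hurwitz polynomial of degree $N\geq1$. An error
signal $e$ is \emph{linear with polynomial $p$}, or \emph{linear of
order $N$}, if there is a nonempty open set
$\cO\subseteq\Xi\times G\times\g^{d-1}$ with the following property.
For every input and every initial condition in $\cO$ at $t=0$, the
solution and the signal $e$ are defined for all $t\geq0$, and
$p(\partial)e=0$. The error is \emph{globally linear} if we can take
$\cO=\Xi\times G\times\g^{d-1}$.
\end{definition}

By the Cayley--Hamilton theorem, an error is linear exactly when it is
the output of an unforced, asymptotically stable, linear time-invariant
system.

\begin{problem}
\label{prob:velocity}
Find the groups for which~\eqref{eq:plant} has an observer with linear,
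or globally linear, errors $e_2,\ldots,e_d$, and design one.
\end{problem}

\begin{problem}
\label{prob:pose}
Find the groups for which~\eqref{eq:plant} has a strictly proper
observer with linear error $e_1$.
\end{problem}

Without strict properness Problem~\ref{prob:pose} is trivial, as one
can take $\hat X=Y$. The last problem uses a notion that includes the
observer forms obtained by a change of coordinates, by an immersion, or
with auxiliary dynamics.

\begin{definition}
A \emph{dynamic observer form} for~\eqref{eq:plant} consists of a
filter $\dot\xi=F(t,\xi,Y,u)$ as in~\eqref{eq:general} and a smooth map
$\sigma=T(t,\xi,X,x_2,\ldots,x_d)\in\Real^m$, injective in
$(x_2,\ldots,x_d)$ when its other arguments are fixed, such that
\begin{equation}
\dot\sigma=A\sigma+\phi(t,\xi,Y,u),\qquad C\sigma=\psi(t,\xi,Y,u)
\label{eq:form}
\end{equation}
for all inputs and a nonempty open set of initial conditions. Here
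$(C,A)$ is a constant observable pair and $\phi,\psi$ are smooth.
\end{definition}

\begin{problem}
\label{prob:form}
Find the groups for which~\eqref{eq:plant} has a dynamic observer form.
\end{problem}

\begin{remark}
Two features of Definition~\ref{def:linear} matter. First, $\cO$ is
open, which excludes schemes that rely on an exact initialization, such
as storing $Y(0)$. Second, the errors are not transformed. For
nonresonant poles, Poincar\'e's linearization theorem makes the error
system of the direct observer of~\cite{KN} locally conjugate to a
linear one on every group. This does not make $e_2$ itself linear.
\end{remark}

\section{Proposed observers}
\label{sec:proposed}

The direct partial state observer of~\cite{KN} is
\begin{equation}
\begin{aligned}
\dot{\hat X}&=Y\hat x_2Y^{-1}\hat X-a_{d-1}\hat X\log(Y^{-1}\hat X),\\
\dot{\hat x}_i&=\hat x_{i+1}-a_{d-i}\log(Y^{-1}\hat X),
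\qquad 2\leq i\leq d,
\end{aligned}
\label{eq:direct}
\end{equation}
where $\hat x_{d+1}\coloneqq u$ and $s^d+a_{d-1}s^{d-1}+\cdots+a_0$ is
Hurwitz. We keep its synchronization term and replace the logarithm by
a dynamic innovation. The design has two versions.
\begin{itemize}
\item In the \emph{exact design}, $\g$ is solvable of derived length
$r$, and $\chi$, $\cN_k$ are given by~\eqref{eq:chart}.
\item In the \emph{approximate design}, $\g$ and $r\geq1$ are
arbitrary, $\chi=\exp$, and $\cN_k=\End(\g)$ for all $k$.
\end{itemize}
In both versions let
\[
\nu\coloneqq d-1,\qquad \mu\coloneqq(r-1)\nu,\qquad N\coloneqq r\nu+1 .
\]
The design parameters are a constant $b>0$ and a Hurwitz polynomial
$p(s)=s^N+a_{N-1}s^{N-1}+\cdots+a_0$. The measured error is
\[
y\coloneqq\chi^{-1}(Y^{-1}\hat X),
\]
where $\chi^{-1}$ is the local inverse near $I_n$, or the global
inverse in the case of Lemma~\ref{lem:chart}(c).

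\subsection{A cascade of filters}

For $k=1,\ldots,r-1$, let $Q_k(t)$ be a polynomial in $s$ of degree at
most $(k-1)\nu$ with coefficients in $\cN_k$. The indeterminate $s$
only serves to index these coefficients. Starting from
$L_0\coloneqq I$, define
\begin{align}
(-b-\partial)^\nu Q_k&=-L_{k-1}\Gamma(y),\label{eq:filter}\\
L_k&\coloneqq\big[(s-\partial)^\nu-(-b-\partial)^\nu\big]Q_k .
\label{eq:Lk}
\end{align}
Equation~\eqref{eq:filter} is a linear filter with all poles at $-b$
and state $(Q_k,\partial Q_k,\ldots,\partial^{\nu-1}Q_k)$. The terms in
$\partial^\nu$ cancel in~\eqref{eq:Lk}, so $L_k$ is a linear function
of this state. It has degree at most $k\nu$ and coefficients in
$\cN_k$. Since $\Gamma(y)\in\cN_1$, the input $L_k\Gamma(y)$ of the
next filter lies in the space prescribed for $Q_{k+1}$.

Let $\bQ$ denote the state of all these filters, and put
\[
L\coloneqq\sum_{k=0}^{r-1}L_k,\qquad
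\Omega_i\coloneqq(s-\partial)^{d-i}\sum_{k=1}^{r-1}Q_k
\quad(1\leq i\leq d).
\]
Then $L,\Omega_2,\ldots,\Omega_d$ are functions of $\bQ$.
By~\eqref{eq:filter}, $\dot L$ and $\Omega_1$ are functions of $\bQ$
and $y$. Their degrees in $s$ satisfy
\begin{equation}
\deg L\leq\mu,\qquad \deg\Omega_i<\mu\quad(2\leq i\leq d).
\label{eq:degrees}
\end{equation}

\subsection{The observer}

The proposed observer consists of the filters~\eqref{eq:filter} and
\begin{equation}
\begin{aligned}
\dot{\hat X}&=Y\big(\hat x_2-bM(y)y\big)Y^{-1}\hat X,\\
\dot{\hat x}_i&=\hat x_{i+1}-a_{d-i}\rho, && 2\leq i\leq d,\\
\dot\eta_j&=\eta_{j-1}+\varphi_{[j]}+a_{\nu+j}\rho, && 0\leq j\leq\mu,
\end{aligned}
\label{eq:observer}
\end{equation}
where $\eta_j\in\g$, $\eta_{-1}\coloneqq0$, $\hat x_{d+1}\coloneqq u$,
and
\begin{equation}
\rho\coloneqq L_{[\mu]}y-\eta_\mu,\qquad
\varphi\coloneqq\big(\dot L-(s+b)L\big)y-\sum_{i=2}^da_{d-i}\Omega_i\rho .
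\label{eq:innovation}
\end{equation}
This observer is time-invariant and strictly proper. It uses no
derivatives of $Y$ or $u$.

\section{Differential Equations on Lie Groups}
\label{sec:ODE}

This section studies two partial differential equations. We then
explain how they arise from an arbitrary observer with a linear error.
Let $W$ be a nonempty open subset of $\Real\times\Xi\times G$.
Functions on $W$ are smooth and take values in a finite-dimensional
vector space.

\subsection{Functions that are polynomial along one-parameter subgroups}

Antonelli and Le Donne~\cite[Theorem 1.2]{AL} proved that a function on
a connected Lie group factors through a nilpotent quotient if all of
its mixed left-invariant derivatives of some order vanish. They leave
open the case where only pure powers are assumed to vanish. We need
that case, with a common exponent.

\begin{lemma}
\label{lem:powers}
Let $\h\subseteq\g$ be a subalgebra and let $m\geq1$. If
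$\tilde\beta^mf=0$ on $W$ for all $\beta\in\h$, then
$\tilde\gamma f=0$ on $W$ for all $\gamma\in\cE_k(\h)$ and all
$k\geq2m-1$.
\end{lemma}
\begin{proof}
The map $\beta\mapsto\tilde\beta$ extends to an action of the universal
enveloping algebra $U$ of $\h$ on functions on $W$. Let $S\subseteq U$
be the span of the powers $\beta^m$, $\beta\in\h$. The left ideal
$\mathcal J=US$ annihilates $f$. Since $S$ is a finite-dimensional
subspace, for $\beta,\gamma\in\h$ we have
\[
\gamma\beta^m-\beta^m\gamma=
\frac{d}{d\tau}\Big|_{\tau=0}\big(\beta+\tau[\gamma,\beta]\big)^m\in S .
\]
Hence $S\gamma\subseteq\mathcal J$, and $\mathcal J$ is a two-sided
ideal. In the expansion
\[
\ad_\beta^k\gamma=\sum_{i=0}^k(-1)^i\binom ki\beta^{k-i}\gamma\beta^i,
\]
every term has $i\geq m$ or $k-i\geq m$, and so lies in $\mathcal J$.
Since $\mathcal J\cap\h$ is an ideal of $\h$, it contains $\cE_k(\h)$.
\end{proof}

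\subsection{A family of equations indexed by the velocity}

Let $\cA$ be any smooth vector field on $W$, and let
$D_\beta\coloneqq\cA+\tilde\beta$. If $f$ does not depend on $\beta$,
then at each point of $W$ the value of $D_\beta^jf$ is a polynomial in
$\beta$ of degree at most $j$. Its homogeneous part of degree $j$ is
$\tilde\beta^jf$.

\begin{lemma}
\label{lem:descent}
Let $\h\subseteq\g$ be a subalgebra, let $\ell$ be a linear map defined
on $\h$, and let $f_0,\ldots,f_m$ be functions on $W$ such that
\begin{equation}
\sum_{j=0}^mD_\beta^jf_j=\ell(\beta)\quad\text{on $W$, for all }\beta\in\h .
\label{eq:family}
\end{equation}
\begin{itemize}
\item[(a)] If $k\geq\max\{1,2m-1\}$, then $\ell$ vanishes on
$\cE_k^m(\h)$.
\item[(b)] If $\h$ is the Lie algebra of a circle subgroup $H$, and $W$
is invariant under right multiplication by $H$, then $\ell=0$.
\end{itemize}
\end{lemma}
\begin{proof}
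We use induction on $m$. If $m=0$, then $\ell$ is constant and hence
zero.

If $m=1$, the linear terms in~\eqref{eq:family} give
$\tilde\beta f_1=\ell(\beta)$, which is constant on $W$. Therefore
\[
\ell([\beta,\gamma])=\tilde\beta\tilde\gamma f_1-\tilde\gamma\tilde\beta f_1=0,
\]
which proves (a). In case (b), the function
$\tau\mapsto f_1(t,\xi,X\exp(\tau\beta))$ is periodic with constant
derivative $\ell(\beta)$, so $\ell(\beta)=0$.

If $m\geq2$, the terms of degree $m$ give $\tilde\beta^mf_m=0$ for all
$\beta\in\h$. In case (a) let $\h'=\cE_k(\h)$, and in case (b) let
$\h'=\h$. Then $\tilde\beta f_m=0$ for $\beta\in\h'$. In case (a) this
is Lemma~\ref{lem:powers}. In case (b) it holds because a periodic
polynomial is constant. Consequently
\[
D_\beta^mf_m=D_\beta^{m-1}(\cA f_m),\qquad\beta\in\h' .
\]
So~\eqref{eq:family} holds on $\h'$ with $m-1$ in place of $m$ and
$f_{m-1}+\cA f_m$ in place of $f_{m-1}$. The induction hypothesis
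completes the proof.
\end{proof}

\subsection{The equation associated with an observer}
\label{sec:reduction}

Consider the plant~\eqref{eq:plant}, a filter $\dot\xi=F(t,\xi,Y,u)$
and a nonempty open set $\cO$ of initial conditions. Set $u=0$. Fix a
point of $\cO$, and let $\bar x_2(t),\ldots,\bar x_d(t)$ be the
corresponding solution of the integrator chain. We use only those
solutions starting in $\cO$ for which
\[
x_2(t)=\bar x_2(t)+\beta,\qquad x_i(t)=\bar x_i(t)\quad(i\geq3),
\]
with $\beta\in\g$ constant. Then $(t,\xi,X)$ is an integral curve of
$D_\beta=\cA+\tilde\beta$, where
\[
\cA(t,\xi,X)\coloneqq\big(1,\;F(t,\xi,X,0),\;X\bar x_2(t)\big).
\]
The points $(t,\xi,X,\beta)$ reached by these solutions at times $t>0$
form an open set. It contains a product $W\times\cB$ of nonempty open
sets with $0\in\cB$. On this product, the time derivative along
solutions is $D_\beta$.

We have $e_2=h-\beta$, where
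$h\coloneqq h_2(t,\xi,X,0)-\bar x_2(t)$. Suppose that $\ell$ is a
linear map on $\g$ and that $\ell(e_2)$ is linear with polynomial $p$.
Then
\begin{equation}
p(D_\beta)\,\ell(h)=p(0)\,\ell(\beta)\quad\text{on }W
\label{eq:necessary}
\end{equation}
for $\beta\in\cB$. Both sides are polynomials in $\beta$,
so~\eqref{eq:necessary} holds for all $\beta\in\g$. Since $p(0)\neq0$,
this is an equation of the form~\eqref{eq:family} with $m=\deg p$. If
the observer is strictly proper, then $D_\beta h=\cA h$ and we can take
$m=\deg p-1$.

\section{Estimation Error Dynamics}
\label{sec:errordyn}

We first compute the error dynamics of the proposed observer. We then
combine them with Section~\ref{sec:ODE} to solve
Problems~\ref{prob:velocity}--\ref{prob:form}.

\subsection{The proposed observer}

Define the polynomials in $s$
\[
\zeta\coloneqq Ly+\sum_{i=2}^d\Omega_ie_i,\qquad
R\coloneqq L_{r-1}\Gamma(y),
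\]
and the error variables
\[
\epsilon_j\coloneqq\zeta_{[j]}-\eta_j,\qquad
z\coloneqq(\epsilon_\mu,\ldots,\epsilon_0,e_2,\ldots,e_d)\in\g^N .
\]
Let $A_p$ be the companion operator on $\g^N$ given by
$(A_pz)_i=z_{i+1}-a_{N-i}z_1$, with $z_{N+1}\coloneqq0$. It satisfies
$p(A_p)=0$.

\begin{proposition}
\label{prop:error}
In both designs, and for every input,
\begin{align}
\dot z&=A_pz-\big(R_{[\mu]}e_2,\ldots,R_{[0]}e_2,0,\ldots,0\big),
\label{eq:z}\\
\dot y&=-by+(I-\Gamma(y))e_2 .
\label{eq:y}
\end{align}
Together with~\eqref{eq:filter}, these equations form an autonomous
system in $(z,y,\bQ)$ whose origin is locally exponentially stable.
\end{proposition}
\begin{proof}
From~\eqref{eq:plant} and~\eqref{eq:observer},
\[
\dot E=-x_2E+X^{-1}\dot{\hat X}=\big(e_2-bM(y)y\big)E .
\]
Since $\dot EE^{-1}=M(y)\dot y$, this gives~\eqref{eq:y}. We also have
\begin{equation}
\dot e_i=e_{i+1}-a_{d-i}\rho\quad(2\leq i\leq d),\qquad
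e_{d+1}\coloneqq0 .
\label{eq:ei}
\end{equation}
By~\eqref{eq:filter} and~\eqref{eq:Lk},
$L_k=(s-\partial)^\nu Q_k+L_{k-1}\Gamma$. Summing over
$k=1,\ldots,r-1$ gives $L-I=\Omega_1+L\Gamma-R$, that is,
\begin{equation}
L(I-\Gamma)-\Omega_1=I-R .
\label{eq:bezout}
\end{equation}
Next, $(\partial-s)\Omega_i=-\Omega_{i-1}$ for $i\geq2$.
Using~\eqref{eq:y} and~\eqref{eq:ei},
\[
\begin{aligned}
(\partial-s)\zeta&=\big(\dot L-(s+b)L\big)y+L(I-\Gamma)e_2\\
&\qquad+\sum_{i=2}^d\big(\Omega_ie_{i+1}-\Omega_{i-1}e_i
-a_{d-i}\Omega_i\rho\big)\\
&=\varphi+\big(L(I-\Gamma)-\Omega_1\big)e_2 .
\end{aligned}
\]
By~\eqref{eq:bezout}, this reads
\begin{equation}
\dot\zeta=s\zeta+\varphi+e_2-Re_2 .
\label{eq:zeta}
\end{equation}
Take the coefficient of $s^j$ and subtract the equation for $\eta_j$.
With $\epsilon_{-1}\coloneqq e_2$ we obtain
\[
\dot\epsilon_j=\epsilon_{j-1}-a_{\nu+j}\rho-R_{[j]}e_2,
\qquad0\leq j\leq\mu .
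\]
By~\eqref{eq:degrees}, $\zeta_{[\mu]}=L_{[\mu]}y$, so
$\rho=\epsilon_\mu=z_1$. Together with~\eqref{eq:ei}, this
proves~\eqref{eq:z}.

Since $\Gamma(0)=0$, the terms $Re_2$, $\Gamma e_2$ and $L_k\Gamma$ for
$k\geq1$ vanish to second order at the origin. The linearization in
$(z,y,\bQ)$ is therefore block triangular. Its eigenvalues are the
roots of $p$ and the number $-b$, which proves local exponential
stability.
\end{proof}

The variables $(z,y,\bQ)$ depend continuously on the plant and observer
states. They vanish when $\hat X=X$, $\hat x_i=x_i$, $\eta_j=0$ and
$\bQ=0$. Hence a neighbourhood of their origin corresponds to a
nonempty open set of initial conditions.

\subsection{Linear velocity errors}

The next two theorems solve Problem~\ref{prob:velocity}.

\begin{theorem}
\label{thm:main}
System~\eqref{eq:plant} has an observer with linear error $e_2$ if and
only if $G$ is solvable. More precisely:
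\begin{itemize}
\item[(a)] Let $G$ be solvable of derived length $r$, and let $p$ be
any monic Hurwitz polynomial of degree $r(d-1)+1$. Under the exact
design, $e_2,\ldots,e_d$ are linear with polynomial $p$. For small
initial $(z,y,\bQ)$, the error $E$ tends to $I_n$ and the auxiliary
states $\bQ,\eta_j$ tend to zero, exponentially.
\item[(b)] For any $G$ and any observer, if $\ell$ is a linear map on
$\g$ and $\ell(e_2)$ is a linear error, then $\ell$ vanishes on
$\g^{(\infty)}$.
\end{itemize}
\end{theorem}
\begin{proof}
In the exact design the coefficients of $R$ lie in
$\cN_{r-1}\cN_1\subseteq\cN_r=0$. Thus~\eqref{eq:z} becomes
$\dot z=A_pz$, and $p(\partial)z=0$. By Proposition~\ref{prop:error},
solutions with small initial $(z,y,\bQ)$ remain in the domain of
$\chi^{-1}$, exist for all $t\geq0$ and converge exponentially. So does
$\eta_j=\zeta_{[j]}-\epsilon_j$. This proves (a).

For (b), apply Lemma~\ref{lem:descent}(a) to~\eqref{eq:necessary}, with
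$m=\deg p$ and $k=2m$. It shows that $\ell$ vanishes on $\cE_k^m(\g)$,
which contains $\g^{(\infty)}$ by Lemma~\ref{lem:engel}. When $\ell$ is
the identity we get $\g^{(\infty)}=0$.
\end{proof}

\begin{theorem}
\label{thm:global}
System~\eqref{eq:plant} has an observer with globally linear error
$e_2$ if and only if $G$ is solvable and simply connected. In that case
the exact design makes $e_2,\ldots,e_d$ globally linear, and
$(z,y,\bQ)$ tends to zero exponentially from every initial condition.
\end{theorem}
\begin{proof}
Let $G$ be solvable and simply connected. By Lemma~\ref{lem:chart} the
observer is defined everywhere. As $\dot z=A_pz$, the error $e_2$
decays exponentially. Suppose that $y_1,\ldots,y_{k-1}$ exist for all
$t\geq0$ and are bounded. By~\eqref{eq:y} and Lemma~\ref{lem:chart}(b),
there are $c,\lambda>0$ such that
\[
\|\dot y_k+by_k\|\leq c\,e^{-\lambda t}(1+\|y_k\|).
\]
By Gronwall's inequality $y_k$ exists for all $t\geq0$ and is bounded.
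The right side then decays exponentially, and so does $y_k$. By
induction, $y$ and $\Gamma(y)$ decay exponentially. Each
filter~\eqref{eq:filter}, in turn, is then a stable linear system with
an exponentially decaying input.

Conversely, suppose that $e_2$ is globally linear. Then $G$ is solvable
by Theorem~\ref{thm:main}. A connected Lie group is diffeomorphic to
the product of a compact connected subgroup and a Euclidean
space~\cite[Chapter XV]{Hoc}. So if $G$ is not simply connected, it
contains a circle subgroup $H$. Fix $\xi_0\in\Xi$. The compact set
$\{0\}\times\{\xi_0\}\times H\times\{0\}$ has a neighbourhood in which
every point $(t,\xi,X,\beta)$ can be followed along $D_\beta$ to time
zero. Since all initial conditions are allowed, in
Section~\ref{sec:reduction} we can take
$W=(0,\delta)\times\Xi_0\times G_0H$, with $\delta$ small and $\Xi_0$,
$G_0$ small open neighbourhoods of $\xi_0$, $I_n$. This set is
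invariant under right multiplication by $H$. Then~\eqref{eq:necessary},
with $\ell$ the identity and $\beta$ in the Lie algebra of $H$,
contradicts Lemma~\ref{lem:descent}(b).
\end{proof}

For $d=2$ the exact design has order $r+1$. The next result shows that
this cannot be improved as a function of $r$. For $r=2$ it cannot be
improved on any group.

\begin{theorem}
\label{thm:order}
Consider strictly proper observers for~\eqref{eq:plant} whose error
$e_2$ is linear of order $N$.
\begin{itemize}
\item[(a)] If $G$ is not abelian, then $N\geq3$.
\item[(b)] For every $r\geq1$ there is a nilpotent linear Lie group of
derived length $r$ on which every such observer has $N\geq r+1$.
\end{itemize}
\end{theorem}
\begin{proof}
By Section~\ref{sec:reduction}, equation~\eqref{eq:family} holds on
$\g$ with $\ell$ the identity and $m=N-1$. By adding zero terms it
holds for every larger $m$. If $N\leq2$, Lemma~\ref{lem:descent}(a)
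with $m=k=1$ gives $[\g,\g]=0$. This proves (a).

For (b) put $k=2r$. If $N\leq r$, the same lemma gives
$\cE_k^{r-1}(\g)=0$. It therefore suffices to find a nilpotent group of
derived length $r$ with $\cE_k^{r-1}(\g)\neq0$. On $\Real^r$, with
coordinates $\tau_1,\ldots,\tau_r$, define the vector fields
\[
\theta_{j,l}\coloneqq\Bigg(\prod_{i=j}^{l-1}\frac{\tau_i^k}{k!}\Bigg)
\frac{\partial}{\partial\tau_l},\qquad1\leq j\leq l\leq r,
\]
and let $\g$ be generated by $\theta_{1,1},\ldots,\theta_{1,r}$.

Give $\tau_i$ the weight $(k+1)^{i-1}$. Each generator lowers weighted
degree by one. Thus $\g$ acts by strictly triangular matrices on the
polynomials of weighted degree at most $(k+1)^{r-1}$. The action is
faithful because this space contains the coordinates. Hence
$G=\exp(\g)$ is a closed, connected, nilpotent matrix group.

Every element of $\g$ has the form
$\sum_lf_l(\tau_1,\ldots,\tau_{l-1})\,\partial/\partial\tau_l$. If the
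first $j$ components of two such fields vanish, then the first $j+1$
components of their bracket vanish. Hence $\g^{(r)}=0$. On the other
hand, $\ad_{\theta_{j,j}}^k\theta_{j,l}=\theta_{j+1,l}$ for $l>j$. By
induction, $\theta_{j,l}\in\cE_k^{j-1}(\g)$ for all $l\geq j$. In
particular
\[
0\neq\theta_{r,r}\in\cE_k^{r-1}(\g)\subseteq\g^{(r-1)},
\]
as required.
\end{proof}

On groups that are not solvable, the nonlinearity cannot be removed,
but it can be made of arbitrarily high order if the filters start at
rest.

\begin{proposition}
\label{prop:approx}
For any $G$ and $r\geq1$, consider the approximate design. There are
$c,\lambda,\delta_0>0$ such that, if $\bQ(0)=0$ and
$\delta\coloneqq\|(z(0),y(0))\|\leq\delta_0$, then
\[
\|z(t)-\exp(tA_p)z(0)\|\leq c\,\delta^{r+1}e^{-\lambda t},\qquad t\geq0 .
\]
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:error}, $e_2$ and $\Gamma(y)$ are
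$O(\delta e^{-\lambda t})$ for some $\lambda>0$, which we take smaller
than the decay rate of $A_p$. The filters~\eqref{eq:filter} are stable
and start at rest, so by induction $L_k=O(\delta^k)$ uniformly in $t$.
Hence $Re_2=O(\delta^{r+1}e^{-\lambda t})$, and variation of constants
in~\eqref{eq:z} gives the bound.
\end{proof}

\subsection{Linear group errors}

We now solve Problem~\ref{prob:pose}. The positive part is an instance
of the known fact that triangular polynomial systems embed in linear
ones, see~\cite{BC}.

\begin{theorem}
\label{thm:nilpotent}
The following hold for system~\eqref{eq:plant}.
\begin{itemize}
\item[(a)] A strictly proper observer with linear error $e_1$ exists if
and only if $G$ is nilpotent. In that case the direct
observer~\eqref{eq:direct} makes all of $e_1,\ldots,e_d$ linear.
\item[(b)] A strictly proper observer for which $e=(e_1,\ldots,e_d)$
satisfies $\dot e=Ae$, with $A$ constant and Hurwitz, for all inputs
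and a nonempty open set of initial conditions, exists if and only if
$G$ is abelian.
\end{itemize}
\end{theorem}
\begin{proof}
For necessity we use Section~\ref{sec:reduction}. On $W$, the error
$e_1$ is the function $f=\log(X^{-1}h_1(t,\xi,0))$. This is a local
diffeomorphism in $X$, so $\tilde\gamma f=0$ implies $\gamma=0$.

Suppose that $p(D_\beta)f=0$, and let $m=\deg p$. The terms of degree
$m$ give $\tilde\beta^mf=0$ for all $\beta\in\g$. By
Lemma~\ref{lem:powers}, $\cE_{2m-1}(\g)=0$, so $\g$ is nilpotent by
Lemma~\ref{lem:engel}. Suppose instead that $\dot e=Ae$. In the first
block row, the terms linear in $\beta$ give
$\tilde\beta f=-A_{12}\beta$, which is constant on $W$. Hence
$\widetilde{[\beta,\gamma]}f=0$ for all $\beta,\gamma$, and $\g$ is
abelian.

For sufficiency, the direct observer gives
$\dot EE^{-1}=e_2-a_{d-1}e_1$. Inverting the differential of $\exp$,
\begin{equation}
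\dot e_1=e_2-a_{d-1}e_1+\sum_{j\geq1}\frac{B_j}{j!}\ad_{e_1}^je_2,
\qquad \dot e_i=e_{i+1}-a_{d-i}e_1\quad(i\geq2),
\label{eq:bernoulli}
\end{equation}
where $B_j$ are the Bernoulli numbers and $e_{d+1}=0$. The origin is
locally exponentially stable~\cite{KN}, so small solutions stay in the
domain of $\log$. If $\g$ is abelian, then~\eqref{eq:bernoulli} is
linear.

Let $\g$ be nilpotent. Let $\cV_k$ be the span of the maps $\g^d\to\g$
given by iterated brackets with at least $k$ entries from
$e_1,\ldots,e_d$. Then $\cV_1$ is finite-dimensional and contains every
$e_i$, and $\cV_k=0$ for large $k$. Differentiation
along~\eqref{eq:bernoulli} preserves each $\cV_k$. On
$\cV_k/\cV_{k+1}$ only the linear part of~\eqref{eq:bernoulli} acts. By
the Jacobi identity this quotient is spanned by the brackets
$[e_{i_1},[e_{i_2},\ldots,e_{i_k}]]$, so the action is a quotient of
the $k$-fold Kronecker sum of the $d\times d$ companion matrix. Its
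eigenvalues are sums of $k$ roots of $s^d+a_{d-1}s^{d-1}+\cdots+a_0$.
The characteristic polynomial $p$ of differentiation on $\cV_1$ is
therefore Hurwitz, and $p(\partial)e_i=0$ for all $i$.
\end{proof}

\subsection{Observer forms}

The same tools solve Problem~\ref{prob:form}.

\begin{theorem}
\label{thm:form}
System~\eqref{eq:plant} has a dynamic observer form if and only if $G$
is solvable.
\end{theorem}
\begin{proof}
If $G$ is solvable, take the exact design as the filter, and let
\[
\sigma=(\zeta_{[\mu]},\ldots,\zeta_{[0]},-x_2,\ldots,-x_d).
\]
By~\eqref{eq:zeta} with $R=0$, this is a chain of integrators forced by
the known signals $\varphi_{[j]}$, $\hat x_2$ and $u$. Its output
$\zeta_{[\mu]}=L_{[\mu]}y$ is also known.

Conversely, suppose that~\eqref{eq:form} holds, and let
$\h=\g^{(\infty)}$. We work on $W\times(\cB\cap\h)$, in the notation of
Section~\ref{sec:reduction}. Let $p_A$ be the characteristic polynomial
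of $A$, which has degree $m$. From
$D_\beta^i\sigma=A^i\sigma+\sum_{j<i}D_\beta^jA^{i-1-j}\phi$ and the
Cayley--Hamilton theorem,
\begin{equation}
p_A(D_\beta)\sigma=\sum_{j<m}D_\beta^jf_j,
\label{eq:CH}
\end{equation}
where the $f_j$ do not depend on $\beta$.

We claim that $\sigma^k\coloneqq CA^k\sigma$ does not depend on $\beta$
for any $k\geq0$. This is true for $\sigma^0=\psi$. Suppose that it is
true for $\sigma^k$. Multiply~\eqref{eq:CH} by $CA^k$. Both sides are
then polynomials in $\beta\in\h$, and the terms of degree $m$ give
$\tilde\beta^m\sigma^k=0$. Since $\h$ is perfect,
Lemmas~\ref{lem:engel} and~\ref{lem:powers} give
$\tilde\beta\sigma^k=0$ for all $\beta\in\h$. Hence
\[
\sigma^{k+1}=D_\beta\sigma^k-CA^k\phi=\cA\sigma^k-CA^k\phi
\]
does not depend on $\beta$, which proves the claim. By observability,
$\sigma$ does not depend on $\beta\in\cB\cap\h$. Since $T$ is injective
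in $x_2$, we conclude that $\h=0$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Velocity estimation on $\SE(2)$}

Consider~\eqref{eq:body} for a planar rigid body, so that $d=r=2$. We
write elements of $\g$ as pairs $(\omega,v)\in\Real\times\Real^2$, and
let $J$ be the rotation by $\pi/2$. Take $V_1$ to be the rotations
about the origin and $V_2$ the translations. Then $y=(\vartheta,q)$
consists of the angle and the translation of $Y^{-1}\hat X$, and
\[
M(y)(\omega,v)=(\omega,v-\omega Jq),\qquad
\Gamma(y)(\omega,v)=(0,-\omega Jq).
\]
There is one filter, $Q_1(\omega,v)=(0,\omega w)$ with $w\in\Real^2$,
and $L=I+(s+b)Q_1$. With
$\rho=(\rho_\omega,\rho_v)=(0,\vartheta w)-\eta_1$, the observer is
\[
\begin{aligned}
\dot{\hat X}&=Y\big(\hat x_2-b(\vartheta,\,q-\vartheta Jq)\big)Y^{-1}\hat X,\\
\dot{\hat x}_2&=u-a_0\rho,\\
\dot w&=-bw-Jq,\\
\dot\eta_0&=-b(\vartheta,\,q+\vartheta Jq+2b\vartheta w)
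-a_0(0,\rho_\omega w)+a_1\rho,\\
\dot\eta_1&=\eta_0-(\vartheta,\,q+\vartheta Jq+3b\vartheta w)+a_2\rho .
\end{aligned}
\]
The cancellation can be checked by hand. Writing $e_2=(e_\omega,e_v)$,
we have $\dot\vartheta=e_\omega-b\vartheta$ and
$\dot q=e_v+e_\omega Jq-bq$. With
$\epsilon_0=(\vartheta,\,q+b\vartheta w+e_\omega w)-\eta_0$,
differentiation gives
\[
\dot\rho=\epsilon_0-a_2\rho,\qquad
\dot\epsilon_0=e_2-a_1\rho,\qquad \dot e_2=-a_0\rho .
\]
Hence the body velocity error satisfies
\[
(\partial^3+a_2\partial^2+a_1\partial+a_0)\,e_2=0
\]
as long as $|\vartheta|<\pi$. By Theorem~\ref{thm:order}, no strictly
proper observer achieves a lower order. By Theorem~\ref{thm:global},
some restriction on the initial conditions is unavoidable, because
$\SE(2)$ is not simply connected.

\subsection{Triangular matrices}

The upper triangular $n\times n$ matrices with positive diagonal form a
simply connected group of derived length $\lceil\log_2n\rceil+1$. For
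$d=2$ the exact design makes the velocity error globally linear of
order $\lceil\log_2n\rceil+2$. For $n\geq2$ the group is not nilpotent,
so no strictly proper observer makes $e_1$ linear.

\subsection{Attitude and pose estimation in space}

The Lie algebras of $\SO(3)$, $\SE(3)$ and $\SL(3,\Real)$ are perfect.
By Theorem~\ref{thm:main}(b), no observer of the
form~\eqref{eq:general} makes even one component of the velocity error
linear on these groups. In particular this applies to angular velocity
and gyroscope bias estimation from attitude measurements. By
Theorem~\ref{thm:form}, these systems have no dynamic observer form of
any dimension. Proposition~\ref{prop:approx} still applies. For $d=2$
and filters started at rest, it keeps the velocity error within
$O(\delta^{r+1})$ of a solution of a prescribed stable linear equation
of order $r+1$.

\section{Conclusions}

We have determined when an integrator chain on a connected linear Lie
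group has a smooth finite-dimensional observer with linear errors. The
velocity error can be made linear exactly on solvable groups, and
globally linear exactly on those that are also simply connected. With a
strictly proper observer, the logarithm of the group error can be made
linear exactly on nilpotent groups, where the direct observer
of~\cite{KN} already has this property. For $d=2$, the least order that
strictly proper observers achieve on all groups of derived length $r$
is $r+1$. For $d\geq3$ we have shown only that it lies between $r+1$
and $r(d-1)+1$. The effect of measurement noise has not been analysed.

\end{document}
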